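# Short Proofs of Approximation Schemes for Dense and Geometric k-Steiner Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hauptmann, Kühl, Schmied and Viehmann gave polynomial time approximation schemes (PTAS) for the k-Steiner Forest Problem in ε-dense graphs and in $L_p$-spaces of fixed dimension. We give short, self-contained proofs of both results, with $k$ part of the input. The dense scheme repeats a single contraction. The geometric scheme rests on a single rerouting rule and uses neither portals nor a patching lemma. We also reprove their dense k-Tree Cover results, under their asymptotic restrictions on $k$ and on the number of non-terminals. For the geometric k-Tree Cover Problem we obtain a PTAS for fixed $k$, and show that none exists for unrestricted $k$ in the rectilinear or Euclidean plane unless P = NP.

## 1 Introduction

Let $S$ be a set of $n$ terminals in a metric space, and let $1\le k\le n$. In the *k-Steiner Forest Problem* one seeks a cheapest forest that contains $S$ and has at most $k$ components. In the *k-Tree Cover Problem* one covers $S$ by at most $k$ trees and minimizes the cost of the most expensive tree. Its *disjoint* version requires vertex-disjoint trees. For general metrics, Ravi [R94] gave ratio 2 for the first problem, and Even et al. [EGKRS04] gave ratio arbitrarily close to 4 for the second.

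Hauptmann, Kühl, Schmied and Viehmann [HKSV08] studied two kinds of instances.

- An *ε-dense* instance is a graph $G=(V,E)$ with unit edge costs in which every terminal has at least $\epsilon|N|$ neighbours in $N:=V\setminus S$, for a fixed $0<\epsilon\le1$. Solutions are subgraphs of $G$.
- A *geometric* instance consists of rational points in $\mathbb R^d$ with the $L_p$-metric, for fixed $d$ and fixed $p\in\{1,2,\dots\}\cup\{\infty\}$. Any point of $\mathbb R^d$ may serve as a vertex.

Their principal results are approximation schemes for the k-Steiner Forest Problem in both settings. We reprove these in full (Theorems 2.1 and 4.2), and then treat the tree cover results as well.

The dense scheme of [HKSV08] distinguishes three ranges of $k$ and extends the Dreyfus–Wagner algorithm. We need neither step. We keep the idea of contracting stars, which is due to Karpinski and Zelikovsky [KZ98] (see also [H07, DFK+21]). But we contract only the leaves, and only a fixed number of them. This preserves density and lowers the optimum by almost the price of the star, so one induction covers every $k$.

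The geometric scheme of [HKSV08] invokes Arora's Structure Theorem [A98] and a decomposition from [ARR98]. We prove the structure we need from scratch, keeping Arora's shifted dissection and dynamic programming. The closest argument, and the simplest we know, is that of Kisfaludi-Bak, Nederlof and Węgrzycki [KNW21]. In the plane they link each crossing of a grid line to its predecessor if the two are close [KNW21, Section 2.2]. In higher dimension they construct an auxiliary tree in a dissection of each hyperplane and apply the patching lemma along it.

We borrow their planar rule and its charging argument, and make two changes.

1. We list the crossings of a hyperplane in Z-order [M66]. The planar rule then works in every dimension, with no auxiliary tree.
2. We bound the number of *edges with exactly one end in a cell*, and round to the lattice only afterwards. No portals are needed, and the leaves of the dynamic program are single points.

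As in Mitchell's planar scheme [M99], the price for having no portals is an exponent that depends on the accuracy. We do not match the running times of [A98, KNW21].

One statement cannot be recovered as written. Theorem 5.1 of [HKSV08] asserts a geometric PTAS for the k-Tree Cover Problem with no restriction on $k$. We prove it for fixed $k$, and show that the unrestricted statement implies P = NP. The NP-hardness result quoted for that purpose is the only external theorem we use.

| Problem | ε-Dense Case | Geometric Case |
|---|---|---|
| k-Steiner Forest | PTAS for all $k$ | PTAS for all $k$ |
| k-Tree Cover | PTAS for $k\in\omega(\log n)\cap o(n)$, $N\neq\emptyset$ | PTAS for fixed $k$ |
| disjoint k-Tree Cover | PTAS for $k\in\omega(\log n)\cap o(n)$, $\lvert N\rvert\in\Omega(n)$, large $n$ | PTAS for fixed $k$ |

*Table 1: The schemes proved here. In the dense disjoint case, [HKSV08] requires $k\in\omega(\sqrt n)$.*

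Sections 2 and 3 treat dense instances, and Sections 4 and 5 geometric ones. Throughout, $0<\delta\le1$ is the accuracy, $c$ denotes cost, and instances are assumed feasible. Our algorithms may return graphs with cycles, since one can always pass to a spanning forest. An edge *leaves* a set if exactly one of its ends lies in the set.

## 2 A PTAS for Dense k-Steiner Forests

### 2.1 An Exact Algorithm for Small n − k

To *trim* a graph, pass to a spanning forest. Then, as long as possible, delete a non-terminal of degree at most 1, or replace a non-terminal of degree 2 by an edge between its neighbours.

**Lemma 2.1.** *Trimming does not increase the number of components, the number of edges leaving any vertex set, or the cost in a metric. A trimmed forest with $n$ terminals and $j$ components has at most $2(n-j)$ edges.*

*Proof.* If $uv$ replaces the path $u,z,v$, then $c(uv)\le c(uz)+c(zv)$, and any set left by $uv$ is left by $uz$ or $zv$. This gives the first claim. A trimmed component is either a single terminal, or has $t\ge2$ terminals and $q$ non-terminals of degree at least 3. In the latter case $2(t+q-1)\ge t+3q$, so $q\le t-2$. In both cases a component with $t$ terminals has at most $2(t-1)$ edges. ∎

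**Lemma 2.2.** *In a graph with unit edge costs, an optimum k-Steiner forest can be found in time $|V|^{O(n-k+1)}$.*

*Proof.* Trim an optimum forest. The result has exactly $k$ components, since otherwise an edge could be saved. So the optimum consists of $S$ and at most $2(n-k)$ edge-disjoint paths. Try all lists of at most $2(n-k)$ vertex pairs, join each pair by a shortest path, and keep the cheapest feasible union. ∎

### 2.2 The Contraction Step

If $N=\emptyset$, an optimum is any spanning forest with $k$ components. So let $N\ne\emptyset$ and $t:=\lceil1/\delta\rceil$. By averaging, some non-terminal has at least $\epsilon n$ terminal neighbours.

**Algorithm Contract**$(G,S,k)$

1. If $n-k<(t+1)/\epsilon$, return an optimum solution (Lemma 2.2).
2. Choose a star with centre in $N$ and exactly $t+1$ terminal leaves.
3. Identify the leaves into one terminal, leaving $N$ unchanged. Call the result $(G',S')$.
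4. Return the star together with a preimage in $G$ of each edge of Contract$(G',S',k)$.

**Analysis.** The star exists because $\epsilon n\ge t+1$ in Step 2. The new instance is ε-dense, and $|S'|=n-t\ge k$. The star reconnects the identified terminals, so the output, with $S$ included among its vertices, has at most $k$ components.

An optimum forest in $G$ has at most $OPT+k$ vertices. Its image in $G'$ has $t$ fewer vertices and at most $k$ components. The image therefore contains a spanning forest with exactly $k$ components and at most $OPT-t$ edges. Hence $OPT'\le OPT-t$. By induction on $n$, the output costs at most

$$\Big(1+\frac1t\Big)(OPT-t)+(t+1)=\Big(1+\frac1t\Big)OPT .$$

There are at most $n$ contractions and one call of Lemma 2.2, in which $n-k$ is bounded by a constant. We have proved:

**Theorem 2.1.** *For every fixed $\epsilon>0$, the ε-Dense k-Steiner Forest Problem has a PTAS, with $k$ part of the input.*

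## 3 Dense k-Tree Covers

Assume $N\neq\emptyset$. Both versions are handled by one greedy procedure, a variant of those in [HKSV08]. Put $u:=\lceil(1+\delta)n/k\rceil$.

**Algorithm Stars**

1. Set $A:=S$.
2. While $A\ne\emptyset$, output a star with centre in $N$ and $\min\{u,\lceil\epsilon|A|/2\rceil\}$ leaves in $A$, and remove these leaves from $A$.

### 3.1 Overlapping Trees

The required star exists, since some non-terminal has $\epsilon|A|$ or more neighbours in $A$. At most $n/u\le k/(1+\delta)\le(1-\delta/2)k$ stars have $u$ leaves. Every other star multiplies $|A|$ by at most $1-\epsilon/2$, so there are at most $1+(2/\epsilon)\ln n$ of them. Thus at most $k$ stars are produced whenever

$$\delta k/2\ \ge\ 1+(2/\epsilon)\ln n. \tag{1}$$

Some tree of an optimum cover contains at least $n/k$ terminals, so $OPT\ge n/k-1$. Hence every star costs at most $u\le(1+\delta)OPT+3$.

Let $k\in\omega(\log n)\cap o(n)$. For $n\ge n_0(\delta)$, condition (1) holds and $\delta\cdot OPT\ge3$, so the ratio is at most $1+2\delta$. For $n<n_0(\delta)$, try all partitions of $S$ into at most $k$ blocks, and connect each block optimally by Lemma 2.2.

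**Theorem 3.1.** *The ε-Dense k-Tree Cover Problem with $N\ne\emptyset$ has a PTAS for $k\in\omega(\log n)\cap o(n)$.*

### 3.2 Disjoint Trees

Suppose in addition that $|N|\in\Omega(n)$. Then $k\le\epsilon|N|/2$ for large $n$. Run Stars with a new centre in each step. Under (1), the count above shows that at most $k$ centres have been used at any time. Every terminal therefore has at least $\epsilon|N|/2$ unused neighbours in $N$, and some unused centre has at least $\epsilon|A|/2$ neighbours in $A$. So the algorithm never gets stuck. It returns disjoint stars, with ratio $1+2\delta$ for $n\ge n_1(\delta)$.

For $n_1(1)\le n<n_1(\delta)$, the run with accuracy 1 shows that $OPT\le n$. We can then enumerate all tuples of at most $k$ trees with at most $n$ edges each in polynomial time.

**Theorem 3.2.** *The disjoint ε-Dense k-Tree Cover Problem has a PTAS for $k\in\omega(\log n)\cap o(n)$ and $|N|\in\Omega(n)$. As in [HKSV08], the statement is asymptotic: it applies to all $n$ above a threshold, which here does not depend on $\delta$.*

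## 4 Geometric k-Steiner Forests

We use the inequalities $\|x\|_\infty\le\|x\|_p\le d\|x\|_\infty$. Let $m\ge2$ be a power of two, to be chosen later. Distinct vertices of a graph may share a position.

### 4.1 Scaling

Assume $k<n$, as otherwise $OPT=0$. Let $\lambda$ be the least number such that joining all terminals at $L_\infty$-distance at most $\lambda$ leaves at most $k$ components. Terminals in the same tree of an optimum are within distance $OPT$ of each other, so $\lambda\le OPT$. A spanning forest of the graph just described gives $OPT\le dn\lambda$. Scale so that $\lambda=mn$. Then

$$mn\le OPT\le dmn^2. \tag{2}$$

Put $U:=3dmn^2>2\,OPT$. In each coordinate, sort the terminals and shorten every gap longer than $U$ to length $U$. A tree of cost less than $U$ cannot have terminals on both sides of such a gap, before or after the shortening. All its terminals therefore move by the same vector. Translating each tree transfers solutions of value less than $U$ between the two instances, at equal value.

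We may thus assume $S\subset[0,L)^d$, where $L$ is the least power of two exceeding $nU$. Projecting onto the bounding box of $S$ increases no distance, so an optimum lies in $[0,L)^d$ as well.

### 4.2 The Structure Theorem

Let $B:=\{0,\dots,L-1\}^d$. A *lattice graph* has its vertices in $B$, and its edges have weights $w(e):=\lceil c(e)\rceil$. For a *shift* $a\in B$, the *cells* are the cubes obtained from the root $[0,2L)^d-a$ by repeated halving in all coordinates, down to side 1. Cells are half-open, so each unit cell contains exactly one integer point. A lattice graph is *light* if every cell is left by at most

$$r:=2d\,(m^{d-1}+2)$$

edges. We write $\lfloor S\rfloor$ for the set of terminals rounded down in every coordinate.

**Theorem 4.1 (Structure Theorem).** *Let $F$ be a forest in $[0,L)^d$ with at most $k$ components, containing a set $S$ of at most $n$ terminals. For every shift $a$ there is a light lattice graph $G_a$ that contains $\lfloor S\rfloor$, has at most $k$ components, and satisfies*

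$$w(G_a)\le c(F)+X_a+4dn .$$

*Here $X_a\ge0$, and $\mathbb E[X_a]\le 2d^2(c(F)+2n)/m$ for uniformly random $a$.*

*Proof.* Trim $F$, so that it has at most $2n$ edges, and draw the edges as segments. A *wall* is a hyperplane $x_i=h$ with $h\in\mathbb Z$. Translate $F$ by a tiny generic vector with positive coordinates. No vertex changes its unit cell, no vertex lies on a wall, and no edge meets two walls in the same point.

A *crossing* is an intersection of an edge with a wall. An edge $e$ has at most $d(c(e)+1)$ crossings, so there are at most $d(c(F)+2n)$ in total. At each crossing $x$, subdivide the edge by two vertices $x^-,x^+$ located at $x$ and joined by a *bridge* of length 0. We count $x^-$ as lying in the unit cell below the wall, and $x^+$ in the one above. Now only bridges leave cells.

**The rule.** Let $H$ be a wall $x_i=h$ that has crossings, so $1\le h<L$. Its *height* $s(H)\le L$ is the largest power of two dividing $h+a_i$. Since $a_i$ is uniform modulo every power of two up to $L$,

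$$\Pr[s(H)\ge\tau]\le1/\tau\qquad\text{for all }\tau>0. \tag{3}$$

A *tile* of side $s=2^j$, where $j\in\mathbb Z$ may be negative, is a set

$$\{x\in H:\ z_ls\le x_l+a_l<(z_l+1)s\ \text{ for all } l\ne i\},\qquad z_l\in\mathbb Z .$$

Any two tiles are nested or disjoint. So we can order the crossings on $H$ such that those in any one tile are consecutive; the Z-order does this. For consecutive crossings $x,y$, let $\rho(x,y)$ be the infimum of the sides of the tiles containing both. Neither the order nor $\rho$ depends on $a_i$. Apply the following rule to all consecutive pairs on all walls.

> If $m\,\rho(x,y)\le s(H)$, delete the bridge $y^-y^+$ and add the *links* $x^-y^-$ and $x^+y^+$.

The first crossing on a wall keeps its bridge. By induction along the order, $y^-$ and $y^+$ remain connected for every $y$. So there are still at most $k$ components.

**Cost.** Let $X_a$ be the total cost of the links. Fix all coordinates of $a$ except $a_i$. By (3), a consecutive pair on $H$ with $\rho>0$ contributes in expectation at most

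$$2d\rho\cdot\Pr[s(H)\ge m\rho]\ \le\ 2d/m ,$$

and a pair with $\rho=0$ contributes nothing. Multiplying by the number of crossings gives the bound on $\mathbb E[X_a]$.

**Edges leaving a cell.** Let $C$ be a cell of side $s$. An edge leaving $C$ is a bridge or link of a wall $H$ that meets the closure of $C$. Its end in $C$ comes from a crossing in the tile $\Phi$ of side $s$ obtained by projecting $C$ onto $H$.

Suppose $H$ passes through the interior of $C$. Then both vertices of every crossing in $\Phi$ lie in $C$. Moreover $s(H)<s$, so linked pairs have $\rho<s$, and no link joins $\Phi$ to its complement. No bridge or link of $H$ leaves $C$.

Otherwise $H$ is one of the $2d$ walls bounding $C$, and $s(H)\ge s$. The crossings in $\Phi$ form an interval of the order, and only their vertices on one side of $H$ lie in $C$. So at most two links of $H$ leave $C$. Furthermore, $\Phi$ splits into $m^{d-1}$ tiles of side $s/m$, and in each of them the rule deletes all bridges except possibly the first. Altogether at most $2d(m^{d-1}+2)=r$ edges leave $C$.

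**Rounding.** Trim the graph again. By Lemma 2.1, at most $2n$ edges remain, and neither the cost nor the number of edges leaving any cell has grown. Move every vertex to the integer point of its unit cell, merge coinciding vertices, and discard loops and duplicate edges. No vertex changes its cell, so the resulting graph $G_a$ is light and contains $\lfloor S\rfloor$. Each coordinate of an edge vector changes by at most 1. Hence the weight of an edge exceeds its former cost by at most $d+1$, and $2n(d+1)\le4dn$. ∎

### 4.3 Dynamic Programming

Fix a shift. A *piece* for a cell $C$ is a set of lattice edges, each with an end in $C$, of which at most $r$ leave $C$ or any one subcell. Its *inner graph* consists of the points of $C$ that are in $\lfloor S\rfloor$ or are ends of these edges, together with the edges that have both ends in $C$. The *type* of a piece records

1. the edges leaving $C$,
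2. which of their ends in $C$ are connected in the inner graph, and
3. the number of components of the inner graph.

For fixed $d$ there are $L^{O(r)}$ types. We compute a minimum-weight piece of each type, from small cells to large ones.

A piece for a unit cell is a set of at most $r$ edges at one point, and we list all of these. A piece for a larger cell $C$ amounts to one piece for each of its $2^d$ children, such that the pieces agree on the edges between children and at most $r$ edges leave $C$. These conditions depend only on the children's types. So do the resulting type and the weight of the edges shared by two children. It therefore suffices to try all combinations of types, using a minimum-weight piece for each.

At the root we obtain a minimum-weight light lattice graph that contains $\lfloor S\rfloor$ and has at most $k$ components. Take the best one over all $L^d$ shifts, and join each terminal to its rounded position, at total cost at most $dn$. By Theorem 4.1 and (2), the result costs at most

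$$OPT+\frac{2d^2}{m}(OPT+2n)+5dn\ \le\ \Big(1+\frac{9d^2}{m}\Big)OPT .$$

Let $m$ be the least power of two with $m\ge9d^2/\delta$. After scaling, the algorithm takes time $L^{O(r)}=(n/\delta)^{O(1/\delta^{d-1})}$. This proves:

**Theorem 4.2.** *For all fixed $d$ and $p$, the k-Steiner Forest Problem in $\mathbb R^d$ with the $L_p$-metric has a deterministic PTAS, with $k$ part of the input.*

## 5 Geometric k-Tree Covers

As noted in [HKSV08], disjointness is immaterial here. Assign each terminal to one tree containing it, and move all other vertices slightly to distinct new positions. This makes the trees vertex-disjoint at arbitrarily small cost.

### 5.1 Fixed k

Section 4.1 applies without change to the min-max objective. Apply Theorem 4.1 to each tree of an optimum cover separately, with a common shift. For some shift, the terms $X_a$ sum to at most $4kd^2\,OPT/m$. So $\lfloor S\rfloor$ is covered by at most $k$ connected light lattice graphs, each of weight at most $OPT+4kd^2\,OPT/m+4dn$.

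Run the dynamic program for $k$ graphs at once, as Monroe and Mount [MM21] do for tours. For each cell, store one $k$-tuple of pieces for every attainable $k$-tuple of types and integer weights up to $U$. At a unit cell containing a point of $\lfloor S\rfloor$, try all $k$ choices of the graph that must contain this point. Pieces combine as before, and the table has polynomial size for fixed $k$.

At the root, minimize the largest weight over all shifts and all tuples in which each graph has at most one component. After attaching the terminals, the ratio is at most $1+9kd^2/m$. Choose $m\ge9kd^2/\delta$.

**Theorem 5.1.** *For all fixed $k$, $d$ and $p$, both versions of the k-Tree Cover Problem in $\mathbb R^d$ with the $L_p$-metric have a PTAS.*

### 5.2 Unrestricted k

Xu and Wen [XW10] proved hardness of approximation in general metrics. For the plane we use the NP-hardness of $P_3$-Partition on grid graphs [BBB+17, Theorem 8]: *given $3k$ points of $\mathbb Z^2$, it is NP-hard to decide whether they can be partitioned into $k$ triples, each forming a path of two unit edges.*

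Take these points as terminals. If the partition exists, then $OPT\le2$ in both $L_1$ and $L_2$.

Conversely, consider a tree of $L_1$-cost less than 3. Map each vertex $x$ to $\lfloor x+\theta\rfloor$, with $\theta$ uniform in $[0,1)^2$. This fixes the terminals and preserves the $L_1$-length of every edge in expectation. For some $\theta$, the image therefore has integer cost at most 2. So the terminals of the tree lie in a connected subgraph of the unit grid with at most two edges. If $k$ such trees cover all $3k$ terminals, each contains exactly three, and these triples form the required partition.

Without a partition, then, $OPT\ge3$ in $L_1$. Since $\|x\|_2\ge\|x\|_1/\sqrt2$, also $OPT\ge3/\sqrt2$ in $L_2$.

**Theorem 5.2.** *Let $k$ be part of the input. Unless P = NP, neither version of the k-Tree Cover Problem in $\mathbb R^2$ can be approximated in polynomial time within a factor less than $3/2$ for $L_1$, or less than $3/(2\sqrt2)\approx1.06$ for $L_2$.*

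## 6 Remarks

The forest schemes work for all $k$ because $k$ enters only as a bound on the number of components, which contraction and rerouting both respect. A tree cover needs a separate budget for every tree. Theorem 5.2 shows that this difference is inherent in the geometric case, unless P = NP.
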